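# A short convergence proof for infeasible-interior-point methods on self-scaled cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rangarajan and Todd showed that an infeasible-interior-point method for self-scaled conic programming reduces complementarity and infeasibility by a factor $\epsilon$ in $O(\nu^{2.5}\ln(1/\epsilon))$ iterations, where $\nu$ is the barrier parameter. They assume strict feasibility, fixed algorithmic parameters, and a centered starting point that is large enough relative to the data and to an optimal solution. We give a short proof for the same algorithm under the same hypotheses, and it yields $O(\nu^{2}\ln(1/\epsilon))$. The proof uses a polarization inequality and four standard facts about barriers, and needs no Jordan algebras. We also recover their global convergence theorem for a wider neighborhood, with an explicit constant.

## 1 Introduction

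Polynomial-time interior-point methods began with Karmarkar [2] and were carried over to general convex cones by Nesterov and Nemirovskii [6]. Nesterov and Todd [7, 8] developed symmetric primal-dual methods for self-scaled cones, a class that covers linear and semidefinite programming. An infeasible-interior-point method keeps its iterates inside the cones but lets them violate the linear equations. For linear programming, Kojima, Megiddo and Mizuno [3] proved that such a method converges globally, and Zhang [13] and Mizuno [4] obtained polynomial bounds.

Rangarajan and Todd [11] extended these results to self-scaled cones. Their main result, Theorem 4.8, is an $O(\nu^{2.5}\ln(1/\epsilon))$ iteration bound, from a suitably large starting point, for a method that keeps the gradient proximity measure $\gamma_G$ below a fixed threshold. Theirs is the only proof of this theorem that we know. The closest later work is that of Rangarajan [10], who obtained a bound quadratic in the rank of the cone by means of Euclidean Jordan algebras and a Lyapunov-type lemma. His algorithm uses the minus-infinity neighborhood, so his analysis does not bound the step lengths allowed by $\gamma_G$.

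The difficulty is to control $\gamma_G$ along a step, because the primal and dual directions can each be long. In [11], the product of the two barrier gradients is expanded to fourth order and estimated term by term. The result is then multiplied by the complementarity and estimated again; see (4.30)–(4.56) there. We avoid both expansions. In scaled coordinates, the inequality $\langle a,b\rangle\le\frac14\|a+b\|^2$ bounds $\gamma_G$ in terms of the norm of a single vector. To first order, that vector depends only on the *sum* of the two directions. After a rescaling that leaves $\gamma_G$ unchanged, the sum is a gradient step for a strongly convex function, and such a step contracts the vector. This argument is Proposition 3.4, and it also saves a factor $\sqrt\nu$.

The remaining ingredients are adapted from earlier work, and we prove them all. The scaled coordinates come from [7, 8]. Lemma 3.3 starts from a variant of a known formula for $\gamma_G$; see [8] and Myklebust and Tunçel [5, Section 2]. The idea of bounding the new proximity by an average over the primal and dual points appears, for spectral functions, in Peng, Roos and Terlaky [9]. Our bound on the directions is the usual argument of [4, 13] (see also [12, Chapter 6]), written for cones.

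Section 2 collects the background. Section 3 proves the polynomial bound. Section 4, which is not needed for that bound, treats the wider neighborhood, and Section 5 contains final remarks.

## 2 Preliminaries

Let $E$ and $Y$ be finite-dimensional real vector spaces, and let $A:E\to Y^*$ be linear. Let $K\subset E$ be a closed, pointed convex cone with nonempty interior and dual cone $K^*$. We consider

$$(P)\quad \min\{\langle c,x\rangle: Ax=b,\ x\in K\},\qquad (D)\quad \max\{\langle b,y\rangle: A^*y+s=c,\ s\in K^*\}.$$

Let $F$ be a nondegenerate, $\nu$-logarithmically homogeneous, self-concordant barrier for $K$. Then $\nu\ge1$, and $F_*(s):=\sup_x\{-\langle s,x\rangle-F(x)\}$ is a barrier of the same kind for $K^*$ [6]. We assume that $F$ is *self-scaled*, that is, for all $x,w\in\operatorname{int}K$,

$$F''(w)x\in\operatorname{int}K^*,\qquad F_*(F''(w)x)=F(x)-2F(w)-\nu. \tag{2.1}$$

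The basic examples are $-\sum_i\ln x_i$ on the orthant and $-\ln\det x$ on the semidefinite cone.

Write $\|d\|_x:=\langle F''(x)d,d\rangle^{1/2}$, and define $\|\cdot\|_s$ from $F_*$ in the same way. Inequalities between operators refer to the semidefinite order. We use the following facts, in which $x\in\operatorname{int}K$. The first two apply to $F_*$ as well.

**B1** ([6, Sections 2.3–2.4]) For $t>0$, $F'(tx)=F'(x)/t$ and $F''(tx)=F''(x)/t^2$. Also $F''(x)x=-F'(x)\in\operatorname{int}K^*$, $\langle F'(x),x\rangle=-\nu$, $F_*'(-F'(x))=-x$ and $F_*''(-F'(x))=F''(x)^{-1}$.

**B2** ([6, Theorem 2.1.1]) If $\|d\|_x\le\rho<1$, then $x+d\in\operatorname{int}K$ and
$$(1-\rho)^2F''(x)\le F''(x+d)\le(1-\rho)^{-2}F''(x).$$
In particular, $\|d\|_x\le1$ implies $x+d\in K$.

**B3** ([7, Theorems 3.1 and 3.2]) For each $s\in\operatorname{int}K^*$ there is a unique *scaling point* $w\in\operatorname{int}K$ with $F''(w)x=s$. Moreover, $F''(w)K=K^*$.

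**B4** ([7, Section 4]; see also [1, Proposition 3.3 and Lemma 4.1]) If $z-x\in K$, then $F''(z)\le F''(x)$.

Two assumptions are in force throughout.

**A1** $A$ is surjective.

**A2** There are feasible solutions $x^*$ and $(y^*,s^*)$ with $\langle s^*,x^*\rangle=0$.

In [11], both problems are assumed strictly feasible. Optimal solutions then exist, and every optimal pair satisfies A2 [6, Theorem 4.2.1].

For $x\in\operatorname{int}K$ and $s\in\operatorname{int}K^*$, put $\mu:=\langle s,x\rangle/\nu$. The proximity measures of [8] that we need are

$$\gamma_G(x,s):=\mu\langle F'(x),F_*'(s)\rangle-\nu,\qquad \gamma_F(x,s):=F(x)+F_*(s)+\nu\ln\mu+\nu.$$

Neither changes when $x$ or $s$ is multiplied by a positive number. Given $\beta_1\in(0,1)$, the search direction at $(x,y,s)$ is the unique solution of the Newton equations

$$
\begin{aligned}
A\Delta x&=b-Ax,\\
A^*\Delta y+\Delta s&=c-A^*y-s,\\
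F''(w)\Delta x+\Delta s&=h:=-\beta_1\mu F'(x)-s.
\end{aligned}\tag{2.2}
$$

We write $x(\alpha):=x+\alpha\Delta x$ and $s(\alpha):=s+\alpha\Delta s$.

**Scaled coordinates.** Multiplying $c$ and all dual vectors by a positive constant multiplies $(\Delta y,\Delta s)$ by that constant and leaves $\Delta x$ alone. It has no effect on the step length conditions below. When we study a single iteration, we may therefore assume that $\mu=1$.

We then give $E$ the inner product $\langle F''(w)\cdot,\cdot\rangle$, with norm $\|\cdot\|$, and identify $E^*$ with $E$ through $F''(w)$. The duality pairing becomes this inner product. By (2.1), B1 and B3,

$$
\begin{gathered}
K^*=K,\qquad F_*=F-2F(w)-\nu,\qquad F''(w)=I,\qquad F'(w)=-w,\\
x=s=:v,\qquad \|v\|^2=\|w\|^2=\nu.
\end{gathered}\tag{2.3}
$$

Let $g(z):=z+F'(z)$, the gradient of $\frac12\|z\|^2+F(z)$. Since $\langle F'(v),v\rangle=-\nu$, we have

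$$\langle g(v),v\rangle=0,\qquad \|g(v)\|^2=\gamma_G(x,s),\qquad \Delta x+\Delta s=h=-\beta_1g(v)-(1-\beta_1)v. \tag{2.4}$$

It follows that

$$\langle s(\alpha),x(\alpha)\rangle=\nu\bigl(1-(1-\beta_1)\alpha\bigr)+\alpha^2\langle\Delta s,\Delta x\rangle. \tag{2.5}$$

All lemmas and propositions below are stated in these coordinates.

## 3 Polynomial iteration complexity

Let
$$\mathcal N_G(\theta):=\{(x,s)\in\operatorname{int}K\times\operatorname{int}K^*:\gamma_G(x,s)\le\theta\},$$
and define $\mathcal N_F(\theta)$ likewise from $\gamma_F$. With $\mathcal N=\mathcal N_G(\theta)$, the following is Algorithm 2 of [11].

**Algorithm:**

1. Fix $0<\beta_1<\beta_2<1$, $\theta>0$, $\epsilon\in(0,1)$, $(x_0,s_0)\in\mathcal N$ and $y_0\in Y$. Put $(x,y,s):=(x_0,y_0,s_0)$ and $\phi_p:=\phi_d:=1$.

2. Solve (2.2).

3. Let $\bar\alpha\in(0,1]$ be largest such that every $\alpha\in[0,\bar\alpha]$ satisfies $(x(\alpha),s(\alpha))\in\mathcal N$ and
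$$(1-\alpha)\max(\phi_p,\phi_d)\langle s_0,x_0\rangle\le\langle s(\alpha),x(\alpha)\rangle\le\bigl(1-(1-\beta_2)\alpha\bigr)\langle s,x\rangle. \tag{3.1}$$

4. Move to $(x+\alpha_p\Delta x,\ y+\alpha_d\Delta y,\ s+\alpha_d\Delta s)$, and multiply $\phi_p$ by $1-\alpha_p$ and $\phi_d$ by $1-\alpha_d$. Any $\alpha_p,\alpha_d\in[0,1]$ are allowed for which the new pair lies in $\mathcal N$, the new $\langle s,x\rangle$ is at most $1-(1-\beta_2)\bar\alpha$ times the old one, and the new values satisfy
$$\max(\phi_p,\phi_d)\langle s_0,x_0\rangle\le\langle s,x\rangle. \tag{3.2}$$

5. Stop if $\langle s,x\rangle<\epsilon\langle s_0,x_0\rangle$. Otherwise return to Step 2.

The choice $\alpha_p=\alpha_d=\bar\alpha$ is always allowed. We use the maximality of $\bar\alpha$ only to conclude that it is at least an explicit number $\alpha^*$. If the maximum is not attained, any admissible $\bar\alpha\ge\alpha^*$ will do.

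Every iterate satisfies (3.2). By (2.2) and induction, it also satisfies

$$Ax-b=\phi_p(Ax_0-b),\qquad A^*y+s-c=\phi_d(A^*y_0+s_0-c). \tag{3.3}$$

Put $\beta:=\min(\beta_1,\beta_2-\beta_1)$. Comparing (2.5) with (3.1) and using (3.2), we see that in scaled coordinates

$$\text{(3.1) holds whenever } 0\le\alpha\le1 \text{ and } \alpha|\langle\Delta s,\Delta x\rangle|\le\beta\nu. \tag{3.4}$$

The starting point enters the analysis through two constants. Take any $(\hat x,\hat y,\hat s)$ with $A\hat x=b$ and $A^*\hat y+\hat s=c$, and let $\Psi,\Lambda>0$ satisfy

$$
\begin{aligned}
\Psi x_0-x^*&\in K, &\qquad \Lambda x_0\pm(x_0-\hat x)&\in K,\\
\Psi s_0-s^*&\in K^*, &\qquad \Lambda s_0\pm(s_0-\hat s)&\in K^*.
\end{aligned}\tag{3.5}
$$

Such constants exist because $x_0$ and $s_0$ are interior points. Set $C:=3+4\Lambda(1+\Psi)$.

We first bound the Hessian at the current iterate. Estimates of this type go back to [7, 8].

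**Lemma 3.1** *If $\gamma_G(x,s)\le\theta$, then $F''(v)\le\sigma^2I$ with $\sigma=1+\sqrt\theta$.*

**Proof:** Let $u:=-F'(v)\in\operatorname{int}K$. By convexity,
$$\langle w-u,v-w\rangle=\langle F'(v)-F'(w),v-w\rangle\ge0.$$
Since $g(v)=(v-w)+(w-u)$, this gives $\|w-u\|\le\|g(v)\|\le\sqrt\theta$. Hence $\sigma w-u=\sqrt\theta\,w+(w-u)\in K$, by B2 at $w$. Now B1 and B4 give $F''(v)^{-1}=F''(u)\ge F''(\sigma w)=\sigma^{-2}I$. $\square$

Next we bound the directions. Define

$$D:=\sqrt\nu+\max(\|\Delta x\|,\|\Delta s\|)\ \ge 1.$$

**Lemma 3.2** *If (3.2) and (3.3) hold and $F''(v)\le\sigma^2I$ for some $\sigma\ge1$, then $D\le C\sigma\nu$.*

**Proof:** Let $\tilde x:=\phi_px_0+(1-\phi_p)x^*$ and $\tilde s:=\phi_ds_0+(1-\phi_d)s^*$. By (3.3), $x-\tilde x\in\ker A$ and $s-\tilde s\in\operatorname{range}A^*$, so these two vectors are orthogonal. By A2, (3.5) and (3.2),
$$\langle\tilde s,\tilde x\rangle\le(1+2\Psi)\max(\phi_p,\phi_d)\langle s_0,x_0\rangle\le(1+2\Psi)\nu.$$
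Therefore

$$\phi_p\langle v,x_0\rangle+\phi_d\langle v,s_0\rangle\le\langle s,\tilde x\rangle+\langle\tilde s,x\rangle=\nu+\langle\tilde s,\tilde x\rangle\le2(1+\Psi)\nu. \tag{3.6}$$

We claim that $z\pm a\in K$ implies $\|a\|\le\sigma\langle v,z\rangle$. Indeed, if $\|d\|\le1/\sigma$, then $v\pm d\in K=K^*$ by B2. So
$$0\le\langle v+d,z-a\rangle+\langle v-d,z+a\rangle=2\langle v,z\rangle-2\langle d,a\rangle,$$
and the claim follows on maximizing $\langle d,a\rangle$ over $d$. Apply it to $a_p:=\phi_p(x_0-\hat x)$ and $a_d:=\phi_d(s_0-\hat s)$. By (3.5) and (3.6),
$$\|a_p\|+\|a_d\|\le2\Lambda(1+\Psi)\sigma\nu.$$

By (2.2) and (3.3), $\Delta x+a_p\in\ker A$ and $\Delta s+a_d\in\operatorname{range}A^*$. These vectors are orthogonal, so neither is longer than their sum $h+a_p+a_d$. Thus
$$D\le\sqrt\nu+\|h\|+2(\|a_p\|+\|a_d\|).$$
Finally, $\|F'(v)\|^2=\|F''(v)v\|^2\le\sigma^2\langle F''(v)v,v\rangle=\sigma^2\nu$. Hence $\|h\|\le2\sigma\sqrt\nu$, and the bound follows. $\square$

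It remains to show that a step stays in the neighborhood. The next inequality replaces the expansions of [11]. By (2.4), it is an equality at the current iterate.

**Lemma 3.3** *For $x_+,s_+\in\operatorname{int}K$ and $\mu_+:=\langle s_+,x_+\rangle/\nu$,*

$$\gamma_G(x_+,s_+)\le\mu_+\left\|\frac{g(x_+)+g(s_+)}2\right\|^2.$$

**Proof:** Since $F_*'=F'$ and $\langle F'(z),z\rangle=-\nu$, multiplying out gives
$$\mu_+\langle s_+ +F'(x_+),\ x_+ +F'(s_+)\rangle=\gamma_G(x_+,s_+)+\nu(\mu_+-1)^2.$$
The two vectors on the left add up to $g(x_+)+g(s_+)$. Their inner product is at most a quarter of the squared norm of this sum. $\square$

**Proposition 3.4** *Let $(x,s)\in\mathcal N_G(\theta)$ and $\sigma=1+\sqrt\theta$. Then $(x(\alpha),s(\alpha))\in\mathcal N_G(\theta)$ whenever*

$$0\le\alpha\le\frac{\beta_1\sqrt\theta}{16\sigma^3D^2}.$$

**Proof:** Put $\kappa:=(1-\beta_1)/2$, $p:=\Delta x+\kappa v$ and $q:=\Delta s+\kappa v$. Then $\|p\|,\|q\|\le D$, and (2.4) gives
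$$p+q=-\beta_1g(v).$$
With $\tau:=\alpha/(1-\kappa\alpha)$, the pair $(x(\alpha),s(\alpha))$ is $1-\kappa\alpha$ times
$$(x_+,s_+):=(v+\tau p,\ v+\tau q).$$
It therefore suffices to show that $(x_+,s_+)\in\mathcal N_G(\theta)$. As $\tau\le2\alpha$,

$$\tau\le\frac{\beta_1\sqrt\theta}{8\sigma^3D^2}\le\frac{\beta_1}{8\sigma^2D^2}. \tag{3.7}$$

Let $d$ be $\tau p$ or $\tau q$. By Lemma 3.1 and (3.7), $\|d\|_v\le\rho:=\sigma\tau D\le1/2$. So B2 shows that $v+d\in\operatorname{int}K$ and

$$
\begin{aligned}
\|g(v+d)-g(v)-g'(v)d\|&\le\|d\|\int_0^1\|F''(v+td)-F''(v)\|\,dt\\
&\le\sigma^2\|d\|\int_0^1\bigl((1-t\rho)^{-2}-1\bigr)dt=\frac{\sigma^2\|d\|\rho}{1-\rho}\le2\sigma^3\tau^2D^2.
\end{aligned}
$$

Averaging over the two choices of $d$ and using (3.7), we obtain

$$\frac{g(x_+)+g(s_+)}2=\Bigl(I-\frac{\tau\beta_1}2g'(v)\Bigr)g(v)+R,\qquad \|R\|\le\frac{\tau\beta_1}4\sqrt\theta.$$

We have $I\le g'(v)=I+F''(v)\le2\sigma^2I$ and $\tau\beta_1\sigma^2\le1$. Hence the operator in parentheses lies between $0$ and $(1-\tau\beta_1/2)I$. Since $\|g(v)\|\le\sqrt\theta$, the left-hand side has norm at most $(1-\tau\beta_1/4)\sqrt\theta$.

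Also $\langle v,p+q\rangle=0$, so $\mu_+=1+\tau^2\langle p,q\rangle/\nu\le1+\tau\beta_1/8$ by (3.7). Lemma 3.3 now gives
$$\gamma_G(x_+,s_+)\le(1+\tau\beta_1/8)(1-\tau\beta_1/4)^2\,\theta\le\theta.\qquad\square$$

These estimates combine to give the main result.

**Theorem 3.5** *Assume A1 and A2, let $\Psi$ and $\Lambda$ satisfy (3.5), and let $C=3+4\Lambda(1+\Psi)$. The algorithm with $\mathcal N=\mathcal N_G(\theta)$ stops after at most*

$$1+\frac{16\,C^2(1+\sqrt\theta)^5}{(1-\beta_2)\,\beta\sqrt\theta}\ \nu^2\ln\frac1\epsilon$$

*iterations. At termination, $\langle s,x\rangle\le\epsilon\langle s_0,x_0\rangle$ and $\max(\phi_p,\phi_d)\le\epsilon$. In particular, in any norm, each residual in (3.3) is at most $\epsilon$ times its initial value.*

**Proof:** Let $\sigma=1+\sqrt\theta$. By Lemmas 3.1 and 3.2, at every iteration
$$\alpha^*:=\frac{\beta\sqrt\theta}{16C^2\sigma^5\nu^2}\le\frac{\beta\sqrt\theta}{16\sigma^3D^2}\le\frac{\beta}{D^2}.$$
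Since $|\langle\Delta s,\Delta x\rangle|\le D^2$, Proposition 3.4 and (3.4) show that $\bar\alpha\ge\alpha^*$. After $k$ iterations, therefore,
$$\langle s,x\rangle\le\exp\bigl(-k(1-\beta_2)\alpha^*\bigr)\langle s_0,x_0\rangle.$$
This gives the iteration count. The remaining assertions follow from (3.2) and (3.3). $\square$

The starting point prescribed in (4.60) and (4.62) of [11] is a special case. There $(\hat x,\hat y,\hat s)$ is a solution of the linear equations of least norm, but any solution will do.

**Corollary 3.6** (Theorem 4.8 of [11], with exponent $2$) *Assume A1 and A2. Fix $e\in\operatorname{int}K$, and let $x_0=\rho_0e$ and $s_0=-\rho_0F'(e)$, where*
$$\rho_0>\max\bigl(\|\hat x\|_e,\ \langle\hat s,F''(e)^{-1}\hat s\rangle^{1/2}\bigr).$$
*Suppose that $\rho^*e-x^*\in K$ and $-\rho^*F'(e)-s^*\in K^*$ for some $\rho^*\le\Psi\rho_0$. Then, for fixed $\beta_1,\beta_2,\theta,\Psi$, the algorithm with $\mathcal N=\mathcal N_G(\theta)$ reaches $\langle s,x\rangle\le\epsilon\langle s_0,x_0\rangle$ and $\max(\phi_p,\phi_d)\le\epsilon$ in $O(\nu^2\ln(1/\epsilon))$ iterations.*

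**Proof:** By B1, $\gamma_G(x_0,s_0)=0$, $\|\hat x\|_{x_0}<1$ and $\|\hat s\|_{s_0}<1$. By B2, $x_0\pm\hat x\in K$ and $s_0\pm\hat s\in K^*$. Thus (3.5) holds with $\Lambda=2$ and the given $\Psi$, and Theorem 3.5 applies with $C=11+8\Psi$. $\square$

## 4 Global convergence in the wider neighborhood

We now take $\mathcal N=\mathcal N_F(\theta)$. This is Algorithm 1 of [11], except that the latter also halts if the iterates exceed a prescribed norm. Theorem 3.5 of [11] assumes that they do not, and gives the iteration bound $O(\eta\ln(1/\epsilon))$. Here $\eta$ is a sufficiently large constant, obtained by compactness, such that at every iteration

$$\|\Delta x\|_x^2+\|\Delta s\|_s^2+|\langle\Delta s,\Delta x\rangle|/\mu\le\eta. \tag{4.1}$$

Lemma 3.2 does not refer to any neighborhood, so it can replace the compactness argument once we have an analogue of Lemma 3.1. By (2.3), $\gamma_F(x,s)=2(F(v)-F(w))$. We use the classical estimate for the growth of a barrier near the boundary (compare [6, Section 2.3]).

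**Lemma 4.1** *If $\gamma_F(x,s)\le\theta$, then $F''(v)\le\sigma^2I$ with $\sigma=\exp(1+\theta/2)$.*

**Proof:** Let $T:=\sigma/(\sigma-1)>1$ and $f(t):=F(w+t(v-w))$. Then $f'(0)=\nu-\langle w,v\rangle\ge0$. Suppose that $w+T(v-w)=(T-1)(\sigma v-w)$ is not in $K$. Then B2 forces $f''(t)\ge(T-t)^{-2}$ on $[0,1]$, and so
$$\frac\theta2\ge f(1)-f(0)\ge\int_0^1\frac{1-t}{(T-t)^2}\,dt=\ln\sigma-\frac1T>\frac\theta2.$$
This contradiction shows that $\sigma v-w\in K$. By B4, $\sigma^{-2}F''(v)=F''(\sigma v)\le I$. $\square$

The step length calculation in the next proof is essentially that of [11, Section 3].

**Theorem 4.2** *Assume A1 and A2, let $C$ be as in Theorem 3.5, and run the algorithm with $\mathcal N=\mathcal N_F(\theta)$. Then (4.1) holds at every iteration with $\eta=3C^2\nu^2\exp(4+2\theta)$. For this or any other $\eta\ge1$ satisfying (4.1) throughout, the algorithm stops after at most*
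$$1+\frac{2\eta}{(1-\beta_2)\,\beta\min(1,\theta)}\ln\frac1\epsilon$$
*iterations, with the same guarantees at termination as in Theorem 3.5.*

**Proof:** With $\sigma$ from Lemma 4.1, the left side of (4.1) is at most $3\sigma^2D^2$. By Lemma 3.2 this is at most $3C^2\sigma^4\nu^2$, which proves the first assertion.

Convexity of $F$ and the equality $\|v\|=\|w\|$ give
$$\gamma_F(x,s)\le2\langle F'(v),v-w\rangle=2\langle g(v),v-w\rangle-\|v-w\|^2\le\|g(v)\|^2.$$
Let $0\le\alpha\le\alpha^*:=\beta\min(1,\theta)/(2\eta)$. Then $\alpha\|\Delta x\|_v\le1/2$ and $\alpha\|\Delta s\|_v\le1/2$. By B2, the segments from $v$ to $x(\alpha)$ and to $s(\alpha)$ lie in $\operatorname{int}K$, and $F''\le4F''(v)$ on them. Taylor's theorem, the inequality $\ln t\le t-1$, and (2.4) yield

$$
\begin{aligned}
\gamma_F(x(\alpha),s(\alpha))&\le\gamma_F(x,s)+\alpha\langle g(v),h\rangle+2\alpha^2\eta\\
&=\gamma_F(x,s)-\alpha\beta_1\|g(v)\|^2+2\alpha^2\eta\\
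&\le(1-\alpha\beta_1)\theta+2\alpha^2\eta\le\theta.
\end{aligned}
$$

Together with (3.4), this shows that $\bar\alpha\ge\alpha^*$. The proof ends as for Theorem 3.5. $\square$

## 5 Conclusion

We have reproved both convergence theorems of [11], allowing unequal primal and dual step lengths as that paper does. For the starting point of Corollary 3.6 and fixed parameters, both neighborhoods give $O(\nu^2\ln(1/\epsilon))$ iterations. The constant for $\mathcal N_F(\theta)$ is exponential in $\theta$.

For $\mathcal N_G(\theta)$ with $\theta\ge1$ and the other parameters fixed, our bound is $O(\theta^2\nu^2\ln(1/\epsilon))$. Taking $\theta$ proportional to $\nu$, so that the neighborhood contains a given minus-infinity neighborhood, reproduces the $O(\nu^4\ln(1/\epsilon))$ estimate in the conclusion of [11]. We have not revisited the infeasibility indicators of that paper, which are separate from the step length analysis.
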